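# ASYMPTOTIC EFFICIENCY OF THE NORMAL SAMPLE MEAN UNDER AVERAGE QUANTILE LOSS

Claude

*Autonomous unpublished manuscript*

Abstract

Manski and Tetenov (2023) proposed a hybrid decision criterion that takes the λ-quantile of loss in each state and averages these quantiles with a prior. This paper asks how far the maximum likelihood estimator (MLE) of a d-dimensional normal mean can be improved under that criterion. The variance matrix is the identity, loss is squared error, and the prior has a continuous density with compact support. The asymptotic efficiency of the MLE does not depend on the prior, is nondecreasing in λ, and is at least d/(d + 2). There is therefore a critical quantile $\lambda_d$, below which the MLE is inefficient and above which it is efficient. In dimension one the MLE is inefficient at every quantile. At the median, a rule that pulls the estimate toward a grid lowers the criterion by more than 48 percent in large samples. The critical quantile is positive in every dimension, and $\lambda_d = d^{-d/2}e^{O(d)}$ as $d\to\infty$. Thus, at any fixed quantile and in all sufficiently high dimensions, no rule improves on the MLE at first order. The role of dimension is the reverse of its role in the Stein phenomenon.

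## 1. Introduction

In the theory of Wald (1950), a decision maker who holds a prior averages loss twice, first across samples and then across states. Manski and Tetenov (2023), building on Manski (1988), argued that other functionals respecting stochastic dominance also deserve study. Their Section 6.1 gives two quantile versions of Bayes risk. One takes a quantile of loss across samples and states together. The other, their *hybrid criterion* (18), takes a quantile across samples and then a mean across states. They leave the properties of the hybrid criterion unexplored.

This paper studies it in the problem of their Section 5, estimation of a normal mean with squared error loss. With Bayes risk, the large-sample answer is familiar: the influence of a fixed continuous prior density vanishes, and the MLE is optimal at first order. One might expect the same answer here.

Earlier work encourages that expectation. El Hanchi, Maddison, and Erdogdu (2024, Proposition 15) show that the normal sample mean exactly minimizes the maximum over states of every quantile of loss. Ma, Verchand, and Samworth (2024) develop general lower bounds for such minimax quantiles. Yu and Clarke (2010) establish asymptotic efficiency of estimators that minimize posterior median loss. Following Hwang (1985), Brown and Hwang (1989) prove that, with identity variance matrix, the MLE is admissible with respect to stochastic dominance in every dimension. This addresses the admissibility question in Section 5 of Manski and Tetenov.

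These results do not determine the value of the hybrid criterion. A minimax quantile concerns one loss threshold common to all states. The hybrid criterion lets the threshold vary with the state, as irregularly as the rule chooses. I am not aware of an earlier analysis of its asymptotic value.

Section 2 shows that the asymptotic efficiency of the MLE is well defined, independent of the prior, nondecreasing in the quantile λ, and at least d/(d + 2). The prior is assumed to have a continuous density with compact support. Monotonicity yields a critical quantile $\lambda_d$ that separates inefficiency from efficiency.

Section 3 constructs rules that improve on the MLE. In dimension one they do so at every quantile. Efficiency at the median is below 0.52, and efficiency approaches the lower bound 1/3 as λ → 0. In any dimension, improvement is possible at sufficiently low quantiles.

Section 4 proves the main result, a lower bound covering all rules, randomized or not. Once d and the λ-quantile of the $\chi^2_d$ distribution exceed absolute constants, the MLE is fully efficient. Together with Section 3, this locates the transition in high dimension up to a constant factor on the chi-square scale. I do not compute the constants in the lower bound, and I do not determine whether $\lambda_d<1$ in small dimensions $d\ge 2$.

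## 2. General Properties of the Hybrid Criterion

Section 2.1 defines asymptotic efficiency. Section 2.2 reduces its study to periodic rules. Section 2.3 establishes the critical quantile.

### 2.1. Asymptotic Efficiency

Let $X=\theta+Z$, where $\theta\in\mathbb R^d$ and $Z\sim N(0,I_d)$. A rule is a measurable function $\delta(X,\upsilon)\in\mathbb R^d$, where $\upsilon$ is an independent uniform randomization variable. For $\lambda\in(0,1)$ and a prior ν, define

(1) $\quad V_\lambda(\theta,\delta)=\min\{t\ge0: P_\theta(\|\delta-\theta\|^2\le t)\ge\lambda\},\qquad H_\lambda(\nu)=\inf_\delta\int V_\lambda(\theta,\delta)\,d\nu(\theta).$

Let F be the $\chi^2_d$ distribution function and write $q=F^{-1}(\lambda)$. The MLE has $V_\lambda=q$ in every state. Define

(2) $\quad H^*_\lambda=\sup\{H_\lambda(\nu):\nu\text{ has compact support}\},\qquad \mathrm{Eff}_d(\lambda)=H^*_\lambda/q\le1.$

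*Lemma 1*: Let the data be n independent draws from $N(\theta,I_d)$. Let the prior have a continuous density π with compact support. The infimum of the hybrid criterion over all rules, divided by its value $q/n$ at the MLE, converges to $\mathrm{Eff}_d(\lambda)$ as $n\to\infty$. □

*Proof*: By sufficiency of the sample mean and rescaling, the ratio is $H_\lambda(\pi_n)/q$, where $\pi_n$ is the density of $\sqrt n\,\theta$. By definition, $H_\lambda(\pi_n)\le H^*_\lambda$.

Let ν be supported on $\{\|h\|\le R\}$ and set $m_n(y)=\min_{\|h\|\le R}\pi_n(y+h)$. Uniform continuity and compact support give $\int m_n\to1$. Translating ν does not change $H_\lambda(\nu)$. Hence, for every rule,

$$\int V_\lambda(\theta,\delta)\pi_n(\theta)\,d\theta\ \ge\ \int m_n(y)\int V_\lambda(y+h,\delta)\,d\nu(h)\,dy\ \ge\ H_\lambda(\nu)\int m_n .$$

So $\liminf H_\lambda(\pi_n)\ge H_\lambda(\nu)$. Take the supremum over ν.

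Q. E. D.

### 2.2. Periodic Rules

Call a rule *periodic* if $\delta(x,\upsilon)=x+g(x,\upsilon)$, where g is bounded and has a common period in every coordinate of x. Let $\bar V_\lambda(\delta)$ be the average of $V_\lambda(\theta,\delta)$ over a period cube.

*Lemma 2*: (a) Every periodic rule has $\bar V_\lambda(\delta)\ge H^*_\lambda$. (b) If $\lambda'<\lambda$, the infimum of $\bar V_{\lambda'}(\delta)$ over periodic rules is at most $H^*_\lambda$. □

*Proof*: (a) Translate g by a vector drawn uniformly from the period cube. For any ν, the expected value of the criterion is $\bar V_\lambda(\delta)$. Some translate does at least this well.

(b) Choose R with $P(\|Z\|>R)\le\lambda-\lambda'$. Let ν be uniform on $[0,\ell)^d$, and take δ with criterion value at most $H^*_\lambda+\varepsilon$. For x in the cube, let $x+g(x,\upsilon)$ be the projection of $\delta(x,\upsilon)$ onto the closed ball of radius R about x. Extend g periodically and call the resulting rule δ′.

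Suppose that θ is in the cube, farther than R from its boundary. When $\|X-\theta\|\le R$, the projection does not increase loss. So $V_{\lambda'}(\theta,\delta')\le V_\lambda(\theta,\delta)$. At the remaining points of the cube, $V_{\lambda'}(\theta,\delta')\le(R+\sqrt q)^2$. These points form a vanishing fraction of the cube as $\ell\to\infty$.

Q. E. D.

*Remark*: When θ is uniform on the period cube, X reduced modulo the period is independent of Z. Hence $G=g(X,\upsilon)$ is independent of Z. Anderson's (1955) inequality gives $P(\|Z+a\|^2\le t)\le F(t)$ for every vector a. So the loss $\|Z+G\|^2$, pooled across samples and states, is stochastically at least as large as that of the MLE. The gains of the periodic rules below arise entirely from taking quantiles before averaging across states.

### 2.3. The Critical Quantile

The next proof uses a Neyman-Pearson comparison, as does Proposition 7 of Manski and Tetenov. Here the likelihood ratio compares two noise levels.

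*Proposition 3*: $\mathrm{Eff}_d(\lambda)$ is nondecreasing in λ, and $\mathrm{Eff}_d(\lambda)\ge d/(d+2)$. □

*Proof*: Fix δ and θ. Let $a(z)$ be the probability over υ that $\|\delta(\theta+z,\upsilon)-\theta\|^2\le V_\lambda(\theta,\delta)$. Let $a_0(z)=1[\|z\|^2\le q]$, and let φ be the standard normal density. Then $\int(a-a_0)\varphi\ge0$.

Suppose that $f/\varphi$ is a positive increasing function of $\|z\|$, with value k at $\|z\|^2=q$. Then $(a-a_0)(f-k\varphi)\ge0$ everywhere. Therefore

(3) $\quad\int af\ \ge\ \int a_0f.$

Let $\lambda'<\lambda$, $q'=F^{-1}(\lambda')$, and $\sigma^2=q/q'>1$. When f is the $N(0,\sigma^2I_d)$ density, the right side of (3) is λ′. Thus the rule $\delta_\sigma(x,\upsilon)=\delta(\sigma x,\upsilon)/\sigma$ satisfies

$$V_{\lambda'}(\theta/\sigma,\delta_\sigma)\le V_\lambda(\theta,\delta)/\sigma^2\quad\text{for all }\theta.$$

Rescaling preserves the class of compactly supported priors. So $H^*_{\lambda'}\le H^*_\lambda/\sigma^2$, which proves monotonicity.

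Now let δ be periodic and take $f=1$. If $V_\lambda(\theta,\delta)\le t$, then (3) shows that $\int P_\upsilon(\|\delta(x,\upsilon)-\theta\|^2\le t)\,dx$ is at least the volume of a ball of radius $\sqrt q$. The average of this integral over θ in the period cube is the volume of a ball of radius $\sqrt t$. By Markov's inequality, the fraction of states with $V_\lambda\le t$ is at most $(t/q)^{d/2}$. Hence

$$\bar V_\lambda(\delta)\ge\int_0^q[1-(t/q)^{d/2}]\,dt=qd/(d+2).$$

Apply this at λ′, use Lemma 2(b), and let $\lambda'\uparrow\lambda$.

Q. E. D.

Define the *critical quantile* $\lambda_d=\inf\{\lambda:\mathrm{Eff}_d(\lambda)=1\}$, with $\lambda_d=1$ if the set is empty. The MLE is asymptotically inefficient when $\lambda<\lambda_d$ and efficient when $\lambda>\lambda_d$. Write $q_d=F^{-1}(\lambda_d)\in[0,\infty]$.

## 3. Rules That Improve on the MLE

Section 3.1 considers dimension one. Section 3.2 considers low quantiles in any dimension.

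### 3.1. Dimension One

*Proposition 4*: $\mathrm{Eff}_1(\lambda)<1$ for every λ, so $\lambda_1=1$. Moreover, let $z=\sqrt q$ and let y be the λ-quantile of $|Z+z|$. Then

(4) $\quad \mathrm{Eff}_1(\lambda)\le y^2/(3z^2).$

In particular, $\mathrm{Eff}_1(1/2)<0.52$ and $\lim_{\lambda\to0}\mathrm{Eff}_1(\lambda)=1/3$. □

*Proof*: For an integer $k\ge2$, choose $h>0$ so that $P(|Z+h/2|\le kh/2)=\lambda$. Then $(k-1)h/2\le z$, so $h\to0$ as $k\to\infty$. The λ-quantile of $|Z+u|$ is a smooth even function of u. Hence $kh/2=z+O(h^2)$.

Let δ round X to the nearest multiple of h. The k multiples nearest to θ have a midpoint m with $|\theta-m|\le h/2$. The rule selects one of them with probability $P(|X-m|\le kh/2)\ge\lambda$. So $V_\lambda(\theta,\delta)\le[(k-1)h/2+|\theta-m|]^2$. Over a period, $|\theta-m|$ is uniform on $[0,h/2]$. Therefore

$$\bar V_\lambda(\delta)\le z^2-zh/2+O(h^2),$$

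which is below q for large k. Lemma 2(a) gives the first claim.

To prove (4), note that $y>z$. Set $\delta(x)=2jy$ when $|x-2jy|\le z$ for an integer j, and interpolate linearly between these intervals. For $\theta\in[0,y]$, we have $\delta(X)\in[0,2\theta]$ whenever

$$-z-\theta\ \le\ Z\ \le\ z+\theta(1-2z/y).$$

This interval has probability λ at θ = 0 and at θ = y. Its endpoints are affine in θ, so log-concavity of the normal distribution implies that it has probability at least λ in between.

By symmetry and periodicity, $V_\lambda(\theta,\delta)$ is at most the squared distance from θ to the nearest multiple of 2y. That squared distance averages $y^2/3$, proving (4).

At the median, $z=0.67449\ldots$ and $P(|Z+z|\le0.84)=0.5007\ldots$. Thus $y<0.84$ and $y^2/(3z^2)<0.52$. As λ → 0, both y and z are asymptotic to $\lambda/[2\varphi(0)]$. The limit follows from (4) and Proposition 3.

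Q. E. D.

*Remark*: The second rule resembles Hodges' superefficient estimator, repeated at every point of a grid. With n observations it becomes $\delta(\sqrt n\bar X)/\sqrt n$. It requires no knowledge of the prior, because the $\pi_n$-average of a bounded periodic function converges to its average over a period. At the median, the sample mean needs asymptotically more than 1.9 times as many observations to match it.

### 3.2. Low Quantiles in Any Dimension

The construction below uses random codebooks, a standard device in quantization theory. See Zador (1982). Let $\gamma=0.577\ldots$ be Euler's constant.

*Proposition 5*: $\lambda_d>0$ for every d, and $\liminf_{d\to\infty}q_d\ge2\gamma$. □

*Proof*: Fix $s>0$, $m\ge1$, and $\varepsilon\in(0,1)$. Put $\rho=m^{1/d}s$, and write vol(s) for the volume of a ball of radius s. Draw a Poisson process on $\mathbb R^d$ with intensity 1/vol(s). Given the process, let δ choose uniformly among its points within distance ρ of X, and let δ = X if there are none.

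Quantiles are computed with the process held fixed. By stationarity and the argument of Lemma 2(a), $H^*_\lambda\le E\,V_\lambda(0,\delta)$, where the expectation is over the process. Always $V_\lambda(0,\delta)\le(\sqrt q+\rho)^2$.

Let a be the point nearest to zero. Then $(\|a\|/s)^d$ is standard exponential, so $E\|a\|^2=s^2\Gamma(1+2/d)$. Given a, the number of points within ρ of any x is stochastically no larger than $1+\mathrm{Poisson}(m)$. Call x *crowded* if this number exceeds $(1+\varepsilon)m$, and define

$$r_m=e^{-m}+\varepsilon^{-1}P[1+\mathrm{Poisson}(m)>(1+\varepsilon)m].$$

For fixed ε, $r_m$ decreases exponentially in m. By Markov's inequality, the following two conditions hold together with probability at least $1-r_m$. First, $\|a\|\le\rho$. Second, crowded points carry at most a fraction ε of the standard normal probability of the ball of radius ρ about a.

When $\|a\|\le\rho$, Jensen's inequality shows that this ball has normal probability at least $(2\pi)^{-d/2}m\,\mathrm{vol}(s)e^{-\rho^2}$. So under the two conditions,

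$$P_0(\delta=a)\ge\frac{1-\varepsilon}{1+\varepsilon}(2\pi)^{-d/2}\mathrm{vol}(s)e^{-\rho^2}.$$

Let $\mu\le1$ be the average of $e^{-\|x\|^2/2}$ over the centered ball of radius $\sqrt q$. Then $\lambda=(2\pi)^{-d/2}\mathrm{vol}(\sqrt q)\mu$. If $P_0(\delta=a)\ge\lambda$, then $V_\lambda(0,\delta)\le\|a\|^2$. Therefore

(5) $\quad\dfrac{1-\varepsilon}{1+\varepsilon}\Big(\dfrac{s^2}{q}\Big)^{d/2}e^{-\rho^2}\ge\mu\quad\Longrightarrow\quad \mathrm{Eff}_d(\lambda)\le\dfrac{s^2}{q}\Gamma(1+2/d)+(1+\rho/\sqrt q)^2r_m.$

Fix $0<q<\beta<2\gamma$. Set $s^2=qe^{\beta/d}$ and m = d. As $d\to\infty$, $\rho^2\to q$ and $\mu\to e^{-q/2}$. So the hypothesis of (5) holds for small ε and large d. Since $\Gamma'(1)=-\gamma$, the bound in (5) is $1+(\beta-2\gamma)/d+o(1/d)<1$. This proves the second claim.

For fixed $d\ge3$, $\Gamma(1+2/d)<1$. Fix the ratio $s^2/q$ slightly above one, then take ε small and m large. As $q\to0$, $\rho\to0$, so the hypothesis of (5) eventually holds and its bound is below one.

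For d = 2, round X to a square grid of spacing $2\sqrt q$. The rule selects the grid point nearest to θ with probability at least $4qe^{-4q}/(2\pi)$. For small q this exceeds $q/2\ge\lambda$, and then $\bar V_\lambda\le2q/3$. Proposition 4 covers d = 1.

Q. E. D.

## 4. Efficiency of the MLE in High Dimension

Section 4.1 states the lower bound. Sections 4.2 and 4.3 prepare its proof, which Section 4.4 completes.

### 4.1. Basic Finding

*Proposition 6*: There are absolute constants $q^*$ and $d_0$ such that $\mathrm{Eff}_d(\lambda)=1$ whenever $d\ge d_0$ and $F^{-1}(\lambda)>q^*$. Consequently,

(6) $\quad 2\gamma\le\liminf_{d\to\infty}q_d\le\limsup_{d\to\infty}q_d\le q^*,\qquad \lambda_d=d^{-d/2}e^{O(d)}.$ □

The proof compares a cost with a gain. Suppose that a rule displaces X by a vector whose squared length is about τq, with τ small. Averaged across states, this lowers the probability of loss at most q by a factor $e^{-cq\tau}$ or more, for an absolute constant c > 0. The rule may recover something by letting the loss threshold vary across states. I show that the relative amount recovered is at most an absolute constant times τ. The cost prevails when q is a large enough constant.

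Throughout, C denotes an absolute constant whose value may change from line to line. I will choose a small $\eta\in(0,1)$, then a large q, and then assume that

$$d\ge\max(64,\ q^2,\ 2q+8,\ 1/\eta).$$

No constant C depends on η, q, d, or the rule.

### 4.2. A Change of Measure

Let $b=F'(q)/F(q)$. The function F(t) is proportional to $t^{d/2}\int_{\|x\|\le1}e^{-t\|x\|^2/2}dx$. So $d/(2q)-1/2\le b\le d/(2q)$. Define

$$\sigma^2=1+2b\le 2d/q,\qquad t_0=\sigma^2q\in[d,d+q],\qquad \kappa=b/\sigma^2\in[1/4,1/2].$$

Fix a periodic rule. Multiply data, states, and actions by σ, and write the rescaled rule as $x+g(x,\upsilon)$. The noise is now $N(0,\sigma^2I_d)$, and the λ-quantile of the loss of the MLE is $t_0$. Write the λ-quantile of the loss of the rule as $t_0+v(\theta)/\kappa$. The function v is bounded and periodic. The goal is to show that its average is nonnegative.

It is convenient to compute under standard normal noise. Let θ be uniform on the period cube, let $Z\sim N(0,I_d)$, and set

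$$G=g(\theta+Z,\upsilon),\quad \tau=\|G\|^2/d,\quad Y_0=\kappa(\|Z\|^2-t_0),\quad Y=\kappa(\|Z+G\|^2-t_0).$$

Let E denote overall expectation, $\|\cdot\|_2$ the corresponding $L^2$ norm, and $E_\theta$ expectation conditional on θ.

The likelihood ratio of $N(0,\sigma^2I_d)$ to $N(0,I_d)$ is $\lambda Ae^{Y_0}$, where $A=\sigma^{-d}e^{\kappa t_0}/\lambda$. The definition of a quantile therefore gives

(7) $\quad A\,E_\theta\big(e^{Y_0}1[Y\le v(\theta)]\big)\ge1.$

We have $\lambda\ge e^{-q/2}(q/2)^{d/2}/\Gamma(d/2+1)$ and $\kappa t_0+q/2=t_0/2$. Stirling's formula yields

(8) $\quad A\le\Gamma(d/2+1)\,e^{t_0/2}(t_0/2)^{-d/2}\le C\sqrt d\,e^{q^2/(4d)}\le C\sqrt d.$

The next lemma measures the cost of displacement.

*Lemma 7*: $A\,E(e^{Y_0}1[Y\le u]\mid G)$ is at most $e^u$ for every u, and at most $e^{u-q\tau/8}$ for $u\le2$. □

*Proof*: G is independent of Z. Undoing the change of measure shows that the quantity equals $P(\|Z+a\|^2\le t)/\lambda$, evaluated at $a=G/\sigma$ and $t=q+u/b$. Log-concavity of F gives $F(t)\le\lambda e^u$. Anderson's inequality proves the first bound.

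Comparison of even moments shows that the mean of $e^{x\cdot a}$ over the sphere $\|x\|=r$ is at most $e^{r^2\|a\|^2/(2d)}$. Therefore

$$P(\|Z+a\|^2\le t)=e^{-\|a\|^2/2}E\big(e^{Z\cdot a}1[\|Z\|^2\le t]\big)\le e^{-(1-t/d)\|a\|^2/2}F(t).$$

For $u\le2$, $t\le q+4\le d/2$. Also $\|a\|^2\ge q\tau/2$. This proves the second bound.

Q. E. D.

### 4.3. Bounding the Gain from State-Dependent Thresholds

I will use Fourier analysis in the loss threshold. Lemma 8 controls high frequencies. Lemma 9 handles the remaining low frequencies, using the fact that probabilities are nonnegative.

#### 4.3.1. High Frequencies

For real ω, put $\zeta=1-i\omega$ and

$$K(Z,G)=\exp\{i\omega Y_0-\kappa\zeta(2Z\cdot G+\|G\|^2)\}=e^{Y_0-\zeta Y}.$$

*Lemma 8*: Fix ω and ρ with $1\le\rho^2\le d$. Let a vector G, a unit vector ξ, complex numbers $a_0,a_1$, and $a\ge0$ be any bounded measurable functions of $(\theta+Z,\upsilon)$ having the period of the rule. Suppose that

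$$\|G\|\le\rho,\qquad |a_0|+|a_1|\le a\,(1+|\omega|\|G\|^2/d)^{-8}.$$

Then

(9) $\quad\big\|E_\theta[(a_0+a_1Z\cdot\xi)K(Z,G)]\big\|_2\le C\|a\|_2\,e^{C\rho^2}(1+|\omega|)\Big\{(1+\omega^2/8)^{-d/8}+\dfrac{(C\rho^2/d)^{d/16}}{(1+|\omega|)^{4}}\Big\}.$ □

*Proof*: Take an independent copy $(Z',\upsilon')$ with the same θ, and mark the resulting quantities with primes. The square of the left side of (9) is

(10) $\quad E\big[(a_0+a_1Z\cdot\xi)(\bar a_0'+\bar a_1'Z'\cdot\xi')K(Z,G)\overline{K(Z',G')}\big].$

Let $W=(Z+Z')/2$ and $D=(Z-Z')/2$. They are independent $N(0,I_d/2)$ vectors. Work modulo the period. Since θ is uniform, $X=\theta+Z$ is independent of (W, D). Also $X'=X-2D$. Thus W is independent of $(D,X,X',\upsilon,\upsilon')$, and $(X,\upsilon)$ is independent of D.

In the product of the two K terms, $\|W\|^2$ cancels. The product is $e^{W\cdot h+r}$, where h and r do not involve W and

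$$h=-2\kappa(G+G')+2i\kappa\omega(2D+G-G'),$$

$$\mathrm{Re}\,r=-2\kappa D\cdot(G-G')-\kappa(\|G\|^2+\|G'\|^2).$$

Integrating over W turns the integrand of (10) into

$$e^{h\cdot h/4+r}\Big\{[a_0+a_1(h/2+D)\cdot\xi]\,[\bar a_0'+\bar a_1'(h/2-D)\cdot\xi']+\tfrac12a_1\bar a_1'\,\xi\cdot\xi'\Big\},$$

where dot products are bilinear. We have

$$\mathrm{Re}(h\cdot h/4)=\kappa^2\|G+G'\|^2-\kappa^2\omega^2\|2D+G-G'\|^2.$$

Since $\kappa\le1/2$, the first term is at most $\kappa(\|G\|^2+\|G'\|^2)$. Also $|(h/2\pm D)\cdot\xi|\le(1+|\omega|)(\rho+|D\cdot\xi|)$ for every unit vector ξ. So the integrated expression has modulus at most $C(1+|\omega|)^2\beta\beta'S$, where

$$\beta=a(\rho+|D\cdot\xi|)e^{|D\cdot G|},$$

$$S=e^{-\omega^2\|2D+G-G'\|^2/16}\,(1+|\omega|\|G\|^2/d)^{-8}\,(1+|\omega|\|G'\|^2/d)^{-8}.$$

If both $\|G\|$ and $\|G'\|$ are at most $\|D\|/2$, then $\|2D+G-G'\|\ge\|D\|$. Otherwise $\|D\|\le2\rho$ and $S\le[1+|\omega|\|D\|^2/(4d)]^{-8}$. In either case,

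$$S\le s(D)\equiv e^{-\omega^2\|D\|^2/16}+(1+|\omega|)^{-8}(4d/\|D\|^2)^8\,1[\|D\|\le2\rho].$$

Use $\beta\beta'\le(\beta^2+\beta'^2)/2$ and the symmetry of the two copies. Then condition on $(X,\upsilon)$ and apply the Cauchy-Schwarz inequality in D. This gives

$$E(\beta\beta'S)\le E[\beta^2s(D)]\le Ce^{C\rho^2}\|a\|_2^2\,\|s(D)\|_2.$$

It remains to bound $\|s(D)\|_2$. First, $Ee^{-\omega^2\|D\|^2/8}=(1+\omega^2/8)^{-d/2}$. Second, the density of D is at most $\pi^{-d/2}$. Polar coordinates and $d\ge64$ give

$$E\Big[\Big(\frac{4d}{\|D\|^2}\Big)^{16}1[\|D\|\le2\rho]\Big]\le\frac{d}{d-32}\Big(\frac d{\rho^2}\Big)^{16}\frac{(2\rho)^d}{\Gamma(d/2+1)}\le(C\rho^2/d)^{d/4}.$$

Thus $\|s(D)\|_2\le(1+\omega^2/8)^{-d/4}+(1+|\omega|)^{-8}(C\rho^2/d)^{d/8}$. Taking the square root of the resulting bound on (10) proves (9).

Q. E. D.

#### 4.3.2. Low Frequencies

Define the nonincreasing weight $w(v)=[\max(1-v/2,0)]^2$. It satisfies

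(11) $\quad w(v)e^v(1+v^2/6)\le1.$

For $0\le v<2$, this follows from $v+2\log(1-v/2)\le-v^2/4$. For $v=-x<0$, it follows from

$$(1+x/2)^2(1+x^2/6)=1+x+5x^2/12+x^3/6+x^4/24\le e^x.$$

The next lemma adapts the classical observation that the slope of a nonnegative function is controlled by its value and its second derivative. See Glaeser (1963). Write $\hat N(\omega)=\int e^{i\omega u}N(u)\,du$.

*Lemma 9*: Let $N\ge0$ be integrable and right-continuous on ℝ, and let $0<\Omega\le1$. Define

$$\Lambda=\int_{|\omega|\ge\Omega}|\omega\hat N(\omega)|\,d\omega,\qquad N^\sharp=\int N(u)\,\Omega(1+\Omega|u|)^{-2}du.$$

If Λ is finite, then for every $v\le2$,

(12) $\quad w(v)e^vN(v)\le N(0)+2\Lambda|v|+C\Omega^2N^\sharp.$ □

*Proof*: Fix a real even Schwartz function k with $0\le\hat k\le1$ and $\hat k=1$ on [−1, 1]. Let P be the convolution of N with $\Omega k(\Omega\,\cdot)$. By Fourier inversion and right-continuity, N − P is Lipschitz with constant Λ. The decay of the derivatives of k gives

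$$|P^{(m)}(u)|\le C\Omega^m(1+\Omega|u|)^2N^\sharp,\qquad m=1,2.$$

If $|v|\le\Omega$, the case m = 1 gives $N(v)\le N(0)+\Lambda|v|+C\Omega^2N^\sharp$. Then (12) follows from (11).

If $|v|>\Omega$, put $u=-6/v$, so that $\Omega|u|\le6$. Since $N(u)\ge0$,

$$N(v)\le(1+v^2/6)N(0)+[N(v)-N(0)]+(v^2/6)[N(u)-N(0)].$$

The function N − P contributes at most $2\Lambda|v|$ to the last two terms. In the Taylor expansion of P about zero, the linear terms cancel because $v+(v^2/6)u=0$. The remainders total at most $C(1+|v|)^4\Omega^2N^\sharp$, because $v^2u^2=36$.

Multiply by $w(v)e^v$. The result follows from (11) and the boundedness of $w(v)e^v(1+|v|)^4$.

Q. E. D.

### 4.4. Proof of Proposition 6

*Step 1: Grouping displacements by size.* Let J be the largest integer with $4^J\le\eta d$. Define

$$I_0=1[\|G\|\le1],\qquad I_j=1[2^{j-1}<\|G\|\le2^j]\quad(1\le j\le J),\qquad I_\infty=1[\|G\|>2^J].$$

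Then $\tau\le\eta$ when $I_\infty=0$, and $\tau>\eta/4$ when $I_\infty=1$. Let $p_j=EI_j$ and $T=E\min(\tau,\eta)$. We have

(13) $\quad E\min(\|G\|^2,1)/d\le T,\qquad \sum_{j=1}^J4^jp_j/d\le4T.$

Let U be an independent random variable with a fixed density that is infinitely differentiable on ℝ and supported in [0, 1]. Let $M(s)=Ee^{sU}$. Integration by parts gives

(14) $\quad|M(\zeta t)|+|M'(\zeta t)|\le C(1+|\omega|t)^{-8},\qquad 0\le t\le1.$

For $0\le j\le J$, define the nonnegative, integrable, right-continuous functions

$$N_j(u)=Ae^{-u}E_\theta\big(I_je^{Y_0}1[Y-\tau U\le u]\big).$$

Their dependence on θ is suppressed. Subtracting τU smooths these functions and can only enlarge the event in (7).

The counterpart for the MLE is $N_*(u)=Ae^{-u}E(e^{Y_0}1[Y_0\le u])$. Lemma 7, applied to the MLE, gives $N_*(u)\le1=N_*(0)$. Direct integration gives

(15) $\quad\hat N_j(\omega)=(A/\zeta)\,E_\theta[I_jM(\zeta\tau)K(Z,G)],\qquad \hat N_*(\omega)=(A/\zeta)\,E_\theta K(Z,0).$

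*Step 2: High frequencies.* Take η small enough that the factor $e^{C\rho^2}(C\rho^2/d)^{d/16}$ in (9) is at most $2^{-d}$ whenever $\rho^2\le\eta d$. Note also that

(16) $\quad|\omega/\zeta|\le\min(|\omega|,1),\qquad\int|\omega|(1+|\omega|)^2(1+\omega^2/8)^{-d/16}d\omega\le C/d.$

Consider first $\Lambda_0=\int|\omega||\hat N_0-\hat N_*|\,d\omega$. Write

$$I_0M(\zeta\tau)K(Z,G)-K(Z,0)=\int_0^1I_0\frac{\partial}{\partial s}\big[M(\zeta s^2\tau)K(Z,sG)\big]ds-(1-I_0)K(Z,0).$$

The derivative equals

$$2\zeta\big[s\tau M'(\zeta s^2\tau)-\kappa M(\zeta s^2\tau)(Z\cdot G+s\|G\|^2)\big]K(Z,sG).$$

By (14), Lemma 8 applies to the integrand with displacement $sI_0G$, ρ = 1, and $a=C(1+|\omega|)I_0\|G\|$. It applies to the last term with displacement zero, ρ = 1, and $a=1-I_0$. Minkowski's inequality, together with (8), (13), and (16), gives

$$\|\Lambda_0\|_2\le C\sqrt d\,[E\min(\|G\|^2,1)]^{1/2}(d^{-1}+2^{-d})\le C\sqrt T.$$

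For $1\le j\le J$, let $\Omega_j=L2^j/\sqrt d$, where L is an absolute constant chosen momentarily. Require $\eta\le L^{-2}$, so that $\Omega_j\le1$. Define $\Lambda_j=\int_{|\omega|\ge\Omega_j}|\omega\hat N_j|\,d\omega$. Apply Lemma 8 with displacement $I_jG$, $\rho=2^j$, and $a=CI_j$. On the range of integration,

$$(1+\omega^2/8)^{-d/8}\le e^{-L^24^j/256}(1+\omega^2/8)^{-d/16}.$$

Choose L so that the exponential offsets the factor $e^{C4^j}$ in (9). Then

$$\|\Lambda_j\|_2\le C\sqrt{dp_j}\,(d^{-1}+2^{-d})\le C2^{-j}\sqrt T.$$

Thus $\Lambda=\sum_{j=0}^J\Lambda_j$ is finite for almost every θ, and

(17) $\quad E\Lambda^2\le CT.$

*Step 3: An inequality in each state.* Fix θ with Λ finite, and suppose that $v=v(\theta)\le2$. Multiply (7) by $w(v)=1-v+v^2/4$. Since w is nonincreasing,

$$1-v+v^2/4\ \le\ \sum_{j=0}^Jw(v)e^vN_j(v)+B,\qquad B\equiv A\,E_\theta[I_\infty e^{Y_0}w(Y)].$$

The function $N_0-N_*$ is Lipschitz with constant $\Lambda_0$, and $N_*(v)\le N_*(0)$. So $w(v)e^vN_0(v)\le N_0(0)+\Lambda_0|v|$. Apply Lemma 9 to the terms with $j\ge1$, and use $2\Lambda|v|\le v^2/4+4\Lambda^2$. The result is

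(18) $\quad v(\theta)\ \ge\ 1-\sum_{j=0}^JN_j(0)-B-4\Lambda^2-C\sum_{j=1}^J\Omega_j^2N_j^\sharp.$

The right side is at most one. So (18) also holds when $v(\theta)>2$.

*Step 4: Averaging across states.* The first bound in Lemma 7 gives $EN_j(u)\le e\,p_j$ for every u. So $EN_j^\sharp\le2e\,p_j$. By (13) and (17), the last two quantities subtracted in (18) have total expectation at most $C_1T$, for an absolute constant $C_1$.

The second bound in Lemma 7 gives

$$E\sum_{j=0}^JN_j(0)\le E\big[(1-I_\infty)e^{-(q/8-1)\tau}\big].$$

Since $w(Y)=\int_{-\infty}^2(1-u/2)1[Y\le u]\,du$, it also gives

$$EB\le p_\infty e^{-q\eta/32}\int_{-\infty}^2(1-u/2)e^u\,du\le4p_\infty e^{-q\eta/32}.$$

Therefore

(19) $\quad Ev\ \ge\ E\big[(1-I_\infty)(1-e^{-(q/8-1)\tau})\big]+p_\infty(1-4e^{-q\eta/32})-C_1T.$

Fix $\eta\le1/(2C_1)$ satisfying the requirements of Step 2. Then fix $q=q^*$ so large that $e^{-(q/8-1)\eta}\le1/2$ and $4e^{-q\eta/32}\le1/2$. By concavity, $1-e^{-(q/8-1)\tau}\ge\tau/(2\eta)$ for $0\le\tau\le\eta$. Hence the first two terms of (19) sum to at least $T/(2\eta)\ge C_1T$, and $Ev\ge0$.

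*Step 5: Return to all rules.* In the original units, we have shown that every periodic rule has $\bar V_{\lambda^*}\ge q^*$ at $\lambda^*=F(q^*)$, provided d is at least an absolute constant $d_0$. Let $\lambda^*<\lambda'<\lambda$. Proposition 3 and Lemma 2(b) give

$$\mathrm{Eff}_d(\lambda)\ge\mathrm{Eff}_d(\lambda')\ge q^*/F^{-1}(\lambda').$$

Letting $\lambda'\downarrow\lambda^*$ shows that $\mathrm{Eff}_d(\lambda)=1$.

This and Proposition 5 give the bounds on $q_d$ in (6). Finally, F(q) lies between $e^{-q/2}$ and 1 times $(q/2)^{d/2}/\Gamma(d/2+1)$. Stirling's formula then yields $\lambda_d=F(q_d)=d^{-d/2}e^{O(d)}$.

Q. E. D.
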